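# A short pathwise proof that under-reacting agents outlast Bayesians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Massari (2020) shows that an agent who under-reacts to information never vanishes against a Bayesian, and drives the Bayesian out of the market in a large class of misspecified learning problems. I give a short proof of both statements, with the same constant and the same threshold for the under-reaction parameter. The proof applies one telescoping bound to two models and then uses Jensen's inequality across dates. It is deterministic, so it shows that the Bayesian vanishes on every path with the appropriate limiting frequencies. It also gives an explicit lower bound on the growth rate of the likelihood ratio.

Keywords: under-reaction, market selection, misspecification, individual sequences.

JEL Classification: D53, D83, G1, G4

## 1 Introduction

Markets select for Bayesian traders when their models include the truth (Sandroni, 2000; Blume and Easley, 2006). Massari (2020) shows that selection can go the other way when every model is wrong. He matches a Bayesian, B, against a non-Bayesian, NB, who moves only a fraction $\alpha$ of the way from his current weights to their Bayesian update, as in Epstein (2006). The main result has two halves. Agent NB survives on every path. Agent B vanishes if the empirical distribution is a mixture of the models without being one of them, and $\alpha$ is below an explicit threshold $\bar\alpha$.

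In this paper I prove both halves from the definitions, keeping Massari's numbering for Theorems 1–4. The proof also covers the weaker hypothesis of the published version (Massari, 2026), that some mixture of the models is more accurate than each of them.[^1]

The simplification concerns the second half, which is the hard one. Massari represents NB as a Bayesian over auxiliary history-dependent models, and then compares almost-sure limits of relative entropies in five further lemmas. Strictness comes from an argument by contraposition about what happens in a positive fraction of periods. I work directly with NB's log-likelihood lead over the best model, in two steps.

1. The weight of a rival model cannot exceed one. This forces the positive part of NB's lead to be large on average.
2. The weight of the best model cannot exceed one either. By Jensen's inequality, the lead itself is then positive on average.

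Several ingredients are not mine. Applying concavity to the logarithm of a weight goes back at least to Epstein et al. (2010). The proof of Theorem 1 below is that of Orseau et al. (2017, Theorem 1), who study the same rule under the name Soft-Bayes. The insight that a rival model keeps the forecasts from settling, and that strict convexity turns this into a gain, belongs to Dindo and Massari (2020) and Massari (2020). The passage from likelihoods to consumption is the standard one of Sandroni (2000) and Blume and Easley (2006). My contribution is the pair of inequalities (7) and (8), which turn that insight into a direct calculation.

Other approaches address small $\alpha$. Orseau et al. (2017, Theorem 3) compare the rule with any fixed mixture at a cost of order $\alpha$ per period. This makes B vanish when $\alpha$ is small enough, but does not reach $\bar\alpha$ (see Section 4.1). Bervoets et al. (2025) use stochastic approximation and occupation measures to show that forecasts approach the best mixture as the updating weight goes to zero. Bottazzi et al. (2023) compare the market performance of several learning rules under misspecification.

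[^1]: Numbered results and comparisons of proofs refer to the 2020 version. For the published version I rely on its abstract.

## 2 The model

The economy is that of Massari (2020). At each date $t\ge1$ a state $\sigma_t$ is realized in a finite set $S$. I write $\sigma=(\sigma_1,\sigma_2,\dots)$ for a path and $\sigma^t$ for its first $t$ states. For a measure $p$ on paths, $p(\sigma^t)$ is the probability of $\sigma^t$, and $p_t$ is the conditional distribution of the date-$t$ state given $\sigma^{t-1}$. Thus $p(\sigma^t)=\prod_{\tau\le t}p_\tau(\sigma_\tau)$.

Markets are complete, and $q(\sigma^t)$ is the date-zero price of consumption after $\sigma^t$. Agent $i\in\{B,NB\}$ has beliefs $p^i$ and a nonzero endowment. He maximizes $E_{p^i}\sum_t\beta^tu_i(c^i_t)$ on his budget set, with a common discount factor $\beta$. I fix a competitive equilibrium and assume the following.

**A1** Each $u_i$ is increasing, strictly concave and continuously differentiable on $(0,\infty)$, and $u_i'(c)\to\infty$ as $c\to0$.

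**A2** The aggregate endowment always lies in an interval $[f,F]\subset(0,\infty)$.

### 2.1 Beliefs

The agents share a finite set $\Theta$ of distributions on $S$, the *models*, and a prior $\mu_0$ with
$$m:=\min_{\theta\in\Theta}\mu_0(\theta)>0.$$
For a distribution $\theta$ on $S$, $\pi_\theta$ is the i.i.d. measure $\pi_\theta(\sigma^t)=\prod_{\tau\le t}\theta(\sigma_\tau)$. The next assumption holds throughout.[^2]

**A3** Every model gives positive probability to every state.

**Definition 1.** Agent B's beliefs are $p^B(\sigma^t)=\sum_\theta\mu_0(\theta)\pi_\theta(\sigma^t)$. Given $\alpha\in(0,1]$, agent NB's forecasts and weights are
$$p^{NB}_t=\sum_{\theta\in\Theta}\mu_{t-1}(\theta)\,\theta,\qquad \mu_t(\theta)=\mu_{t-1}(\theta)\left(1-\alpha+\alpha\frac{\theta(\sigma_t)}{p^{NB}_t(\sigma_t)}\right).\tag{1}$$

Each $\mu_t$ is a probability on $\Theta$, because it averages $\mu_{t-1}$ and its Bayesian update. The only feature of Bayes' rule that drives the results is
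$$p^B(\sigma^t)\le\max_{\theta\in\Theta}\pi_\theta(\sigma^t),\tag{2}$$
so B may also start from a different prior.

[^2]: Massari's A3 has two parts. The first, on null histories of the true measure, is not needed here. The second bounds all forecasts away from zero on all paths, and is equivalent to A3 as stated. Indeed, forecasts are averages of models; conversely, for each $\theta\in\Theta$, B's forecasts converge to $\theta$ on $\pi_\theta$-almost every path.

### 2.2 Accuracy and survival

**Definition 2.** Agent $i$ *vanishes* on $\sigma$ if $c^i_t(\sigma)\to0$, and *survives* otherwise.

**Definition 3.** A path has *empirical distribution* $\theta^*$ if the frequency of each state $s$ in $\sigma^t$ converges to $\theta^*(s)$.

I measure relative accuracy by the likelihood ratio
$$R_t:=\frac{p^{NB}(\sigma^t)}{p^B(\sigma^t)}.$$
Massari also uses relative entropy, $d(a\|b)=\sum_sa(s)\ln\frac{a(s)}{b(s)}$, with $0\ln0=0$. For a true measure $P$, let
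$$\bar d_t(P\|p):=\frac1t\sum_{\tau\le t}d(P_\tau\|p_\tau).$$
His average relative entropy $\bar d(P\|p)$ is the limit of $\bar d_t(P\|p)$. I do not need to assume that this limit exists.

## 3 Relative accuracy of $p^{NB}$ and $p^B$

This section states the accuracy results. Lemma 1 and Theorems 1 and 2 are proved in the Appendix. They use two functions,
$$h(x):=\ln(1-\alpha+\alpha e^x),\qquad g(y):=h(-y)+\alpha y.$$
The derivative $h'(x)=\alpha e^x/(1-\alpha+\alpha e^x)$ lies in $(0,1]$ and equals $\alpha$ at $0$. It is nondecreasing, and strictly increasing if $\alpha<1$. Hence $g$ is convex with $g(0)=g'(0)=0$. In particular, $g$ is nonnegative, it is nondecreasing on $[0,\infty)$, and for $\alpha<1$ it vanishes only at $0$.

Define NB's *lead* over model $\theta$ at date $\tau$ by
$$y_\tau(\theta):=\ln\frac{p^{NB}_\tau(\sigma_\tau)}{\theta(\sigma_\tau)}.$$
Lemma 1 restates the fact that no weight exceeds one.

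**Lemma 1.** *For all $\alpha\in(0,1]$, all $\theta\in\Theta$ and all $(t,\sigma)$,*
$$\sum_{\tau\le t}h(-y_\tau(\theta))\le\ln\frac1m.\tag{3}$$
*Equivalently,*
$$\alpha\ln\frac{p^{NB}(\sigma^t)}{\pi_\theta(\sigma^t)}\ge\ln m+\sum_{\tau\le t}g(y_\tau(\theta)).\tag{4}$$

Discarding the sum in (4) gives the first theorem.

**Theorem 1.** *For all $\alpha\in(0,1]$ and all $(t,\sigma)$, $R_t\ge m^{1/\alpha}$.*

The second theorem follows by showing that the same sum grows linearly. Given a distribution $\theta^*$, fix any best model $\hat\theta\in\operatorname{argmin}_{\theta\in\Theta}d(\theta^*\|\theta)$. Moving $\hat\theta$ a fraction $\alpha$ of the way toward $\theta$ improves its accuracy by
$$\delta_\theta(\alpha):=d(\theta^*\|\hat\theta)-d\big(\theta^*\,\|\,(1-\alpha)\hat\theta+\alpha\theta\big)=\sum_s\theta^*(s)\ln\left(1-\alpha+\alpha\frac{\theta(s)}{\hat\theta(s)}\right).$$
Let $\delta(\alpha):=\max_{\theta\in\Theta}\delta_\theta(\alpha)$, which is nonnegative because $\delta_{\hat\theta}=0$. Massari's threshold is
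$$\bar\alpha:=\sup\{\alpha\in(0,1):\delta(\alpha)>0\},\qquad\sup\emptyset:=0.$$

**Theorem 2.**

*(i) For all $\alpha\in(0,\bar\alpha)$, on every path with empirical distribution $\theta^*$,*
$$\liminf_{t\to\infty}\frac1t\ln R_t\ \ge\ \frac{g(\delta(\alpha))}{\alpha}\ >\ 0.\tag{5}$$

*(ii) If $d(\theta^*\|\rho)<d(\theta^*\|\hat\theta)$ for some $\rho\in Conv(\Theta)$, then $\bar\alpha>0$. In particular, $\bar\alpha>0$ whenever $\theta^*\in Conv(\Theta)\setminus\Theta$.*

Massari states his Theorem 2 in terms of average relative entropies. That form follows at once.

**Corollary 1.** *Let $\alpha\in(0,\bar\alpha)$. Suppose $P$-almost every path has empirical distribution $\theta^*$, as when $P=\pi_{\theta^*}$. Then*
$$\liminf_{t\to\infty}\left[\bar d_t(P\|p^B)-\bar d_t(P\|p^{NB})\right]\ge\frac{g(\delta(\alpha))}{\alpha}>0\qquad P\text{-a.s.}$$
*In particular, $\bar d(P\|p^B)>\bar d(P\|p^{NB})$ almost surely wherever the two sides are defined.*

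*Proof.* By A3, the increments $\ell_\tau=\ln\big(p^{NB}_\tau(\sigma_\tau)/p^B_\tau(\sigma_\tau)\big)$ of $\ln R_t$ are uniformly bounded. Their conditional means are
$$E_P[\ell_\tau\mid\sigma^{\tau-1}]=d(P_\tau\|p^B_\tau)-d(P_\tau\|p^{NB}_\tau).$$
Averages of uniformly bounded martingale differences converge to zero almost surely (Azuma, 1967). So the bracket differs from $\frac1t\ln R_t$ by a term that tends to zero $P$-a.s., and (5) applies. □

## 4 Survival

By A1 and A3, equilibrium consumption is interior. The first-order conditions are $\beta^tp^i(\sigma^t)u_i'(c^i_t)=\lambda_iq(\sigma^t)$, with multipliers $\lambda_i>0$. Dividing one by the other and setting $\kappa=\lambda_B/\lambda_{NB}$ gives
$$u_B'(c^B_t)=\kappa\,R_t\,u_{NB}'(c^{NB}_t)\qquad\text{for all }(t,\sigma).\tag{6}$$

**Theorem 3.** *Under **A1–A3**, for every $\alpha\in(0,1]$, NB's consumption is bounded away from zero, uniformly in $(t,\sigma)$. In particular, NB survives on every path.*

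*Proof.* If $c^{NB}_t<f/2$, then $c^B_t>f/2$ by market clearing. In that case (6) and Theorem 1 give
$$u_{NB}'(c^{NB}_t)\le\frac{u_B'(f/2)}{\kappa\,m^{1/\alpha}}.$$
The right side does not depend on $(t,\sigma)$, and $u_{NB}'(c)\to\infty$ as $c\to0$. □

**Theorem 4.** *Under **A1–A3**, let $\theta^*\in Conv(\Theta)\setminus\Theta$, or more generally let some mixture of models be strictly closer to $\theta^*$ in relative entropy than every model. Then $\bar\alpha>0$, and for all $\alpha\in(0,\bar\alpha)$ agent B vanishes on every path with empirical distribution $\theta^*$.*

*Proof.* By Theorem 2, $\bar\alpha>0$ and $R_t\to\infty$ on these paths. Since $c^{NB}_t\le F$, equation (6) gives $u_B'(c^B_t)\ge\kappa R_t\,u_{NB}'(F)\to\infty$. Hence $c^B_t\to0$. □

Thus B vanishes almost surely under every true measure, i.i.d. or not, that almost surely produces the empirical distribution $\theta^*$.

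### 4.1 Example

Massari's example has two states and a uniform prior on two models. The models give the first state probability $.4$ and $.7$, and its empirical frequency is $.5$. The first model is the best one, and the gain from moving toward the second is
$$\frac12\ln\left[\Big(1+\frac{3\alpha}4\Big)\Big(1-\frac\alpha2\Big)\right]=\frac12\ln\Big(1+\frac\alpha4-\frac{3\alpha^2}8\Big).$$
So $\bar\alpha=2/3$, which is the value Massari reports. For every $\alpha<2/3$, B vanishes on almost every sequence of fair coin tosses. He also vanishes on the deterministic path that alternates between the two states. With log utility, (5) and (6) show that his consumption decays exponentially. At $\alpha=.2$ the guaranteed rate is about $1.2\times10^{-4}$ per period; I do not claim that it is sharp.

For comparison, Theorem 3 of Orseau et al. (2017) allows a loss of $2\alpha/(1-\alpha)$ per period against the best mixture. That mixture beats the best model by $\frac12\ln\frac{25}{24}$ per period. This route therefore covers $\alpha$ only up to about $.01$.

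## 5 Conclusion

Both halves of Massari's result follow from the fact that the under-reacting agent's weights never exceed one. Applied to the best model, this fact limits how far he can fall behind the Bayesian. Applied also to a rival model, it forces him ahead at an exponential rate whenever $\alpha<\bar\alpha$. Probability is needed only to restate the conclusion in terms of relative entropy.

## 6 Appendix

**Proof of Lemma 1**

By (1), $h(-y_\tau(\theta))=\ln\mu_\tau(\theta)-\ln\mu_{\tau-1}(\theta)$. The sum over $\tau\le t$ equals $\ln\mu_t(\theta)-\ln\mu_0(\theta)\le\ln(1/m)$, which is (3). Substituting $h(-y)=g(y)-\alpha y$ gives (4). □

**Proof of Theorem 1**

Since $g\ge0$, (4) gives $p^{NB}(\sigma^t)\ge m^{1/\alpha}\pi_\theta(\sigma^t)$ for every $\theta\in\Theta$. Now apply (2). □

**Proof of Theorem 2**

*(i)* Each $\delta_\theta$ is concave in $\alpha$ and vanishes at $0$. If it is positive at some point, it is therefore positive between $0$ and that point. So $\alpha<\bar\alpha$ implies $\delta:=\delta(\alpha)>0$, and hence $g(\delta)>0$.

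Let $\theta'$ attain the maximum that defines $\delta$. Write $y_\tau=y_\tau(\hat\theta)$, $y'_\tau=y_\tau(\theta')$ and $y^+=\max(y,0)$.

*The rival model.* Since the slope of $h$ lies between $0$ and $1$, we have $h(y_\tau-y'_\tau)\le h(-y'_\tau)+y_\tau^+$. Average over dates and apply (3) to $\theta'$:
$$\frac1t\sum_{\tau\le t}y_\tau^+\ \ge\ \frac{\ln m}t+\frac1t\sum_{\tau\le t}h(y_\tau-y'_\tau)\ \longrightarrow\ \delta.\tag{7}$$
The limit holds because $h(y_\tau-y'_\tau)=\ln\big(1-\alpha+\alpha\,\theta'(\sigma_\tau)/\hat\theta(\sigma_\tau)\big)$ depends only on the state $\sigma_\tau$, and the state frequencies converge to $\theta^*$.

*The best model.* Since $g\ge0=g(0)$, we have $g(y_\tau)\ge g(y_\tau^+)$. Apply (4) to $\hat\theta$, and then Jensen's inequality:
$$\frac\alpha t\ln\frac{p^{NB}(\sigma^t)}{\pi_{\hat\theta}(\sigma^t)}\ \ge\ \frac{\ln m}t+g\Big(\frac1t\sum_{\tau\le t}y_\tau^+\Big).\tag{8}$$
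The function $g$ is continuous and nondecreasing on $[0,\infty)$. By (7), the right side of (8) therefore has lower limit at least $g(\delta)$.

Finally, (2) gives
$$\frac1t\ln\frac{p^B(\sigma^t)}{\pi_{\hat\theta}(\sigma^t)}\le\max_{\theta\in\Theta}\frac1t\sum_{\tau\le t}\ln\frac{\theta(\sigma_\tau)}{\hat\theta(\sigma_\tau)}\ \longrightarrow\ \max_{\theta\in\Theta}\big[d(\theta^*\|\hat\theta)-d(\theta^*\|\theta)\big]=0.$$
Dividing (8) by $\alpha$ and subtracting this bound yields (5).

*(ii)* Write $\rho=\sum_\theta w_\theta\theta$ as a convex combination. Using $x-1\ge\ln x$,
$$\sum_\theta w_\theta\,\frac{d\delta_\theta}{d\alpha}(0)=\sum_s\theta^*(s)\left(\frac{\rho(s)}{\hat\theta(s)}-1\right)\ge d(\theta^*\|\hat\theta)-d(\theta^*\|\rho)>0.$$
So some $\delta_\theta$ has positive slope at $0$, and $\bar\alpha>0$. If $\theta^*\in Conv(\Theta)\setminus\Theta$, take $\rho=\theta^*$. □

## References

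Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367.

Bervoets, S., Faure, M., and Renou, L. (2025). Non-Bayesian learning in misspecified models. arXiv:2503.18024.

Blume, L. and Easley, D. (2006). If you're so smart, why aren't you rich? Belief selection in complete and incomplete markets. *Econometrica*, 74(4):929–966.

Bottazzi, G., Giachini, D., and Ottaviani, M. (2023). Market selection and learning under model misspecification. *Journal of Economic Dynamics and Control*, 156:104739.

Dindo, P. and Massari, F. (2020). The wisdom of the crowd in dynamic economies. *Theoretical Economics*, 15(4):1627–1668.

Epstein, L. G. (2006). An axiomatic model of non-Bayesian updating. *The Review of Economic Studies*, 73(2):413–436.

Epstein, L. G., Noor, J., and Sandroni, A. (2010). Non-Bayesian learning. *The B.E. Journal of Theoretical Economics*, 10:Article 3.

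Massari, F. (2020). On the survival of agents that under-react to information. Working paper, Bocconi University, June 19.

Massari, F. (2026). Under-reaction: Irrational behavior or robust response to model misspecification? *Economic Theory*, 81:1229–1253.

Orseau, L., Lattimore, T., and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. In *Algorithmic Learning Theory*. arXiv:1901.02230.

Sandroni, A. (2000). Do markets favor agents able to make accurate predictions? *Econometrica*, 68(6):1303–1341.
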